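# Influence Minimization Under Matroid Constraints: Near-Optimal Solutions for Independent Cascades and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Medya, Silva and Singh proposed to limit the influence of bad actors by removing a bounded number of incoming edges at each user, which is a matroid constraint. We show that this constraint makes influence minimization under the Independent Cascade model almost exactly solvable on networks with weak ties, and we find the exponent at which this stops.

Suppose that every edge transmits with probability at most $\delta$, and that every user is exposed from outside the network with probability at least $\alpha$. If $\rho=\delta/\alpha^{3/2}\le 1/4$, a deterministic polynomial-time algorithm finds one feasible set of edges that minimizes the activation probability of *every* user, within a factor $(1+\varepsilon)(1+8\rho)$. The directed graph is arbitrary, and the cascade may be supercritical. The ratio thus tends to 1 when $\alpha\gg\delta^{2/3}$. For $\alpha\ge\delta^{2/3+\kappa}$, with any fixed $\kappa>0$, every constant ratio is NP-hard. With a single global budget, the trivial ratio $1/\alpha$ is essentially optimal even when $\rho$ is tiny.

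The main tool is a multiplicative error bound for the mean-field equations that holds on every directed graph.

**Keywords:** Influence Minimization, Independent Cascade, Matroid, Mean-Field Approximation

## 1 Introduction

A platform that wants to contain misinformation can remove edges from its social graph, but it should not let the removals fall on a few users. Medya, Silva and Singh [1] formalized this requirement as *influence limitation under a matroid* (ILM), where each user loses at most $b$ incoming edges. They compared it with *budgeted influence limitation* (BIL), where at most $k$ edges are removed in total.

Their results concern the Credit Distribution Model [2], chosen partly because classical diffusion models require expensive simulations. They approximate the *decrease* in influence within $1-1/e$, which does not bound the influence that remains. For the Independent Cascade (IC) model [3], they report only a greedy baseline without a guarantee. This leaves a basic question: *can the remaining spread of an independent cascade be minimized under per-user limits?*

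We answer it in terms of two parameters. The first is the strength $\delta$ of the strongest tie. The second is the *background exposure* $\alpha$, a lower bound on the probability that a user meets the content outside the network. Such exposure is a substantial part of real diffusion [4]. We assume nothing about degrees, cycles, expansion, or the total probability entering a node.

In [1], the matroid version is the one that needs the heavier algorithm. Under IC it is far easier than the budgeted version. When each user has a separate allowance, users do not compete for removals. If ties are also weak, the removals that best protect a user are nearly the best ones for everyone downstream.

Our contributions are as follows:

- **Mean-field bounds.** On every directed graph with $\rho=\delta/\alpha^{3/2}\le1/4$, the mean-field equations give all activation probabilities within a factor $1+8\rho$ (Theorem 1).
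- **A near-optimal algorithm.** ILM is approximable within $(1+\varepsilon)(1+8\rho)$, for all users at once, without simulation and without exceeding any allowance. For constant $\alpha$ and $\varepsilon$, the running time is linear (Theorem 3).
- **A sharp threshold.** The exponent cannot be improved unless P = NP (Theorem 5). Tractability ends at the critical window of the random graph.
- **A separation from the budgeted problem.** In the regime where ILM is almost exactly solvable, BIL has essentially no nontrivial approximation (Theorem 2).

We also derive guarantees without background exposure, and for the Linear Threshold model.

## 2 Influence Limitation

### 2.1 Independent Cascade with Background Exposure

Let $G(V,E)$ be a directed graph on $n$ nodes, without self-loops. Each edge $(u,v)$ is *live* with probability $p_{uv}<1$, and each node $v$ is a *seed* with probability $s_v$. All these events are independent. The bad actors form the set $X=\{v:s_v=1\}$. Unless stated otherwise,

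$$p_{uv}\le\delta,\qquad s_v\ge\alpha,\qquad \rho=\delta/\alpha^{3/2},$$

where $\delta>0$ and $0<\alpha\le1$.

After a set $B\subseteq E$ is removed, a node is *active* if it can be reached from a seed along live edges outside $B$. For nonempty $W\subseteq V$, let $q_W(B)$ be the probability that $W$ contains an active node. We write $q_v$ for $q_{\{v\}}$. The remaining influence is

$$\sigma(B)=\sum_{v\in V}q_v(B).$$

### 2.2 Problem Definitions

As in [1], only edges in a given candidate set $C\subseteq E$ may be removed.

**Problem 1 (BIL).** Given an integer $k$, find $B\subseteq C$ with $|B|\le k$ that minimizes $\sigma(B)$.

**Problem 2 (ILM).** Given an integer $b$, find $B\subseteq C$, with at most $b$ edges entering each node, that minimizes $\sigma(B)$.

Our algorithm allows more general constraints: each node may have its own matroid on its incoming candidate edges. Our hardness result for ILM uses a single integer $b$. Since $\alpha n\le\sigma(B)\le n$, every feasible solution of either problem is a $1/\alpha$-approximation.

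## 3 Mean-Field Bounds

The *hazard* of an edge is $w_{uv}=-\ln(1-p_{uv})$. It satisfies $p_{uv}\le w_{uv}\le p_{uv}/(1-p_{uv})$. For $g\in[0,1]^V$, define

$$F^B_v(g)=1-(1-s_v)\exp\Big(-\sum_{(u,v)\in E\setminus B}w_{uv}\,g_u\Big),\qquad \pi_W(g)=1-\prod_{v\in W}(1-g_v).$$

Both maps are monotone in $g$. For $\lambda\in[0,1]$, they satisfy

$$\pi_W(\lambda g)\ge\lambda\,\pi_W(g),\qquad F^B_v(\lambda g)\ge\lambda F^B_v(g)+(1-\lambda)s_v. \tag{1}$$

For the first inequality, view $\pi_W(g)$ as the probability that one of several independent events occurs, and retain each event with probability $\lambda$. The second follows from concavity in $\lambda$.

We call $g$ a *supersolution* if $g\ge F^B(g)$, and a *subsolution* if $g\le F^B(g)$, coordinatewise.

**Theorem 1.** *Let $B\subseteq E$, and let $W\subseteq V$ be nonempty.*

*(a) If $g$ is a supersolution, then $q_W(B)\le\pi_W(g)$. This holds for arbitrary seed probabilities in $[0,1]$.*

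*(b) If $\rho\le1/4$ and $h$ is a subsolution, then $\pi_W(h)\le(1+8\rho)\,q_W(B)$.*

Part (a) is the classical comparison with a branching process. Part (b) is the new direction. Throughout the proof, $B$ is fixed, and we set $p_{uv}=w_{uv}=0$ for removed or absent edges.

**Reverse exploration.** Maintain a set $D$ of *discovered* nodes, some of which are *pending*. Initially $D=W$, and all its nodes are pending. To process a pending node $z$, reveal whether $z$ is a seed, and reveal the edges $(u,z)$ with $u\notin D$. The tails of the live ones become discovered and pending, and $z$ ceases to be pending. Continue until no node is pending, even if a seed has been found.

At the end, $D$ equals the set $R$ of nodes with a live path to $W$. Let $r=|R|$, and let $\mathcal N$ be the event that $R$ contains no seed. Then $\Pr[\mathcal N]=1-q_W(B)$, and $R$ is independent of the seeds.

For a vector $g$, consider the process

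$$M(g)=\mathbf 1[\text{no processed node is a seed}]\prod_{u\text{ pending}}(1-g_u).$$

It starts at $1-\pi_W(g)$ and ends at $\mathbf 1_{\mathcal N}$ after at most $n$ steps. Processing $z$ replaces the factor $1-g_z$ by a random factor with conditional mean

$$m_z=(1-s_z)\prod_{u\notin D}(1-p_{uz}g_u).$$

The next lemma weighs two effects. Scaling a subsolution down creates a gain that is quadratic in $h_z$. Excluding the discovered nodes creates a loss that is linear in $h$.

**Lemma 1.** *Let $h$ be a subsolution, let $2\delta\le\eta\le1/2$, and put $g=(1-\eta)h$. Whenever a node $z$ is processed,*

$$m_z\le(1-g_z)\,e^{-c_z},\qquad\text{where}\quad c_z=\frac{\eta}{8}h_z^2-\delta\sum_{u\in D}h_u .$$

*Proof.* If $s_z=1$, then $m_z=0$. So assume $s_z<1$, which implies $h_z<1$. Write

$$\lambda=1-\eta,\qquad \lambda'=\lambda(1-\delta),\qquad a=-\ln(1-s_z),\qquad \Lambda=\sum_uw_{uz}h_u .$$

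The subsolution inequality at $z$ reads $a+\Lambda\ge-\ln(1-h_z)$. Since $(1-\delta)w_{uz}\le p_{uz}\le\delta$ and $p_{zz}=0$,

$$\ln m_z\;\le\;-a-\lambda'\Lambda+\delta\sum_{u\in D\setminus\{z\}}h_u\;\le\;\lambda'\ln(1-h_z)+\delta\sum_{u\in D\setminus\{z\}}h_u .$$

Expanding the logarithms gives

$$\lambda'\ln(1-h_z)-\ln(1-\lambda h_z)=-\sum_{i\ge1}\frac{\lambda'-\lambda^i}{i}\,h_z^i .$$

The term $i=1$ contributes $\lambda\delta h_z\le\delta h_z$. For $i\ge2$, we have $\lambda'-\lambda^i\ge\lambda(\eta-\delta)\ge\eta/4$. The right-hand side is therefore at most $\delta h_z-\eta h_z^2/8$. Since $z\in D$, the lemma follows. ∎

*Proof of Theorem 1.* (a) Convexity gives $1-pt\ge(1-p)^t$ for $t\in[0,1]$. Hence $m_z\ge1-F^B_z(g)\ge1-g_z$, and $M(g)$ is a submartingale. Therefore $1-q_W(B)\ge1-\pi_W(g)$.

(b) Take $\eta=2\rho$ and $g=(1-\eta)h$. Lemma 1 applies because $\delta\le\rho\le1/4$. Each $c_z$ is known before $z$ is processed, so

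$$M(g)\,\exp\Big(\sum_{z\text{ processed}}c_z\Big)$$

is a supermartingale. Let $Y=\sum_{z\in R}c_z$. By (1),

$$\mathbb E\big[\mathbf 1_{\mathcal N}\,e^{Y}\big]\le1-\pi_W(g)\le1-(1-\eta)\pi_W(h). \tag{2}$$

Every discovered set is contained in $R$. Minimizing each quadratic separately gives

$$Y\ge\sum_{z\in R}\Big(\frac\eta8h_z^2-\delta r\,h_z\Big)\ge-\frac{2\delta^2r^3}{\eta}.$$

Substituting $e^Y\ge1-2\delta^2r^3/\eta$ into (2), we obtain

$$(1-\eta)\pi_W(h)\le q_W(B)+\frac{2\delta^2}{\eta}\,\mathbb E\big[\mathbf 1_{\mathcal N}\,r^3\big]. \tag{3}$$

It remains to bound the last expectation. Let $\omega=\Pr[\mathcal N\mid R]$, so that $\omega\le e^{-\alpha r}$. For $t\ge0$ we have $t^3\le2(e^t-1)$, by AM–GM on the first five terms of the series of $e^t-1$. Thus

$$\omega r^3\le(1-\omega)\,\frac{r^3}{e^{\alpha r}-1}\le\frac{2(1-\omega)}{\alpha^3}.$$

Taking expectations gives $\mathbb E[\mathbf 1_{\mathcal N}r^3]\le2q_W(B)/\alpha^3$. Now (3) becomes

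$$(1-2\rho)\,\pi_W(h)\le(1+2\rho)\,q_W(B).$$

Finally, $(1+2\rho)/(1-2\rho)\le1+8\rho$ for $\rho\le1/4$. ∎

Inequality (3) explains the exponent. The branching approximation survives until the exploration has about $\delta^{-2/3}$ nodes, while a seed is typically found within $1/\alpha$ nodes. Merely bounding the chance of revisiting a node would stop at $\delta^{-1/2}$ nodes.

## 4 Budget Constrained Problem

Theorem 1 makes the objective easy to estimate. Under a global budget, this does not make it easy to optimize.

**Theorem 2.** *Fix $\kappa\in(0,1)$ and an integer $c\ge2$. It is NP-hard to approximate BIL within a factor $\alpha^{\kappa-1}$, even when $s_v=\alpha$ for all $v$ and $\delta\le\alpha^c$.*

*Proof.* See the Appendix. ∎

## 5 Matroid Constrained Problem

### 5.1 The Algorithm

The value $F^B_v$ depends only on the removed edges that enter $v$. Under ILM, these sets can be chosen separately at different nodes. Define

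$$\Phi_v(g)=\min_{B\text{ feasible}}F^B_v(g).$$

The minimum is attained by removing the $b$ incoming candidate edges with the largest scores $w_{uv}g_u$, or all of them if there are fewer. For a general matroid at $v$, the matroid greedy algorithm finds an independent set of maximum score. In either case, a single feasible $B$ attains all coordinates of $\Phi(g)$. The map $\Phi$ is monotone, and (1) gives

$$\Phi_v(\lambda g)\ge\lambda\Phi_v(g)+(1-\lambda)\alpha. \tag{4}$$

**Algorithm 1** (accuracy $\varepsilon\in(0,1]$)

1. Set $x\leftarrow\mathbf 0$ and $y\leftarrow\mathbf 1$.
2. While $y_v>(1+\varepsilon)x_v$ for some $v$, set $x\leftarrow\Phi(x)$ and $y\leftarrow\Phi(y)$.
3. Return a feasible $B$ with $F^B(y)=\Phi(y)$.

**Theorem 3.** *Let $\rho\le1/4$. Algorithm 1 runs in polynomial time and stops within $\lceil\alpha^{-1}\ln(2/\varepsilon)\rceil$ rounds. Its output $B$ satisfies*

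$$q_W(B)\le(1+\varepsilon)(1+8\rho)\,q_W(B')$$

*for every feasible $B'$ and every nonempty $W\subseteq V$. In particular, $\sigma(B)\le(1+\varepsilon)(1+8\rho)\,\mathrm{OPT}$. For cardinality constraints, a round takes $O(n+|E|)$ arithmetic operations.*

*Proof.* Let $x^t$ and $y^t$ be the vectors after $t$ rounds. By monotonicity, $x^t$ increases with $t$ and $y^t$ decreases.

*Approximation.* Let $x$ and $y$ be the final vectors. Then $F^B(y)=\Phi(y)\le y$, so $y$ is a supersolution for $B$. Also $x\le\Phi(x)\le F^{B'}(x)$, so $x$ is a subsolution for *every* feasible $B'$. Theorem 1, the stopping rule and (1) give

$$q_W(B)\le\pi_W(y)\le(1+\varepsilon)\pi_W(x)\le(1+\varepsilon)(1+8\rho)\,q_W(B').$$

*Number of rounds.* Let $\lambda_t=1-(1-\alpha)^t$. We claim that $x^t\ge\lambda_ty^t$. This holds for $t=0$. By (4) and $y^{t+1}_v\le1$,

$$x^{t+1}_v\ge\Phi_v(\lambda_ty^t)\ge\lambda_ty_v^{t+1}+(1-\lambda_t)\alpha\ge\lambda_{t+1}y_v^{t+1}.$$

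For $t\ge\alpha^{-1}\ln(2/\varepsilon)$, we have $\lambda_t\ge1-\varepsilon/2\ge1/(1+\varepsilon)$, so the algorithm has stopped.

*Polynomial time.* If $n\delta>1/4$, then $\alpha^{3/2}\ge4\delta>1/n$, so $1/\alpha<n^{2/3}$. Otherwise, the hazards entering each node sum to at most $1/3$. Then $\|y^t-x^t\|_\infty\le3^{-t}$, while $x^t_v\ge\alpha$ for $t\ge1$. In this case $O(\log(2/(\alpha\varepsilon)))$ rounds suffice. With linear-time selection, each round takes linear time. ∎

Exact arithmetic is unnecessary. Evaluate $\Phi$ to additive accuracy $\varepsilon\alpha/8$, rounding $x$ down and $y$ up. Update a coordinate only when it improves, and record the edges removed at $v$ whenever $y_v$ is updated. Then $x$ remains a subsolution for every feasible set, and $y$ remains a supersolution for the recorded set. The bounds on the number of rounds change by a constant factor.

**Example 1.** For $\delta=10^{-4}$ and $\alpha=0.05$, the factor $1+8\rho$ is below $1.08$. This holds on every network, however far it is above its epidemic threshold.

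### 5.2 Little or No Background Exposure

The algorithm can add background exposure artificially. In the following two corollaries, $\delta\le1/4$.

**Corollary 1.**

*(i) If $\rho>1/4$, then ILM is approximable within $3(1+\varepsilon)(4\rho)^{2/3}$.*

*(ii) Suppose that the seeds are an arbitrary fixed set $X$, with no background exposure, and that $\sum_up_{uv}\le1$ for all $v$, as in the weighted cascade model. Then a feasible $B$ with $\sigma(B)\le\mathrm{OPT}+O(\delta^{1/4})\,n$ can be found in polynomial time.*

*Proof.* In both cases, run Algorithm 1 with the seed probabilities $\max(s_v,\alpha')$. This change can only increase activation probabilities.

(i) Take $\alpha'=(4\delta)^{2/3}$, so that Theorem 3 gives the ratio $3(1+\varepsilon)$ on the modified instance. Each seed probability grows by a factor of at most $\alpha'/\alpha=(4\rho)^{2/3}$. Conditioning on the live edges and using (1), so does each activation probability.

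(ii) We may assume $\delta\le1/256$. Take $\alpha'=\delta^{1/2}$ and $\varepsilon=\delta^{1/4}$, so that the modified instance has $\rho=\delta^{1/4}$.

Consider the process seeded only by background exposure $\alpha'$, and the constant vector with entries $g=3\sqrt{\alpha'}$. The hazards entering a node sum to at most $1+2\delta$. Since $1-e^{-g}\le g-g^2/3$ on $[0,1]$, for any removed set we have

$$F_v(g)\le\alpha'+g-g^2/3+2\delta g\le g .$$

By Theorem 1(a) and a union bound, the added seeds raise each activation probability by at most $3\delta^{1/4}$. The claim follows from Theorem 3. ∎

The appendix of [1] introduces a variant, ILM-O, that limits the *outgoing* edges removed at each node. For this variant, a cap on the measured cascade size takes the place of background exposure. Let $Z_S(B)$ be the number of nodes reached from the seed set $S$ after $B$ is removed.

**Corollary 2.** *Let $K\ge1$ satisfy $\delta K^{3/2}\le1/4$. In polynomial time, one can find a solution of ILM-O that minimizes*

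$$\mathbb E\big[1-(1-1/K)^{Z_S(B)}\big]$$

*within a factor $(1+\varepsilon)(1+8\delta K^{3/2})$, simultaneously for all seed sets $S$.*

*Proof.* Reverse all edges and set $s_v=1/K$. The displayed quantity becomes $q_S(B)$, so Theorem 3 applies. ∎

This objective lies between $1-1/e$ and $1$ times $\mathbb E[\min(Z_S(B),K)]/K$. The same edge set therefore approximately minimizes the capped spread, whoever the bad actors turn out to be.

### 5.3 Generalizations

**Strong ties from bad actors.** Edges leaving $X$ need not obey the bound $\delta$. For fixed $B$, delete these edges and multiply $1-s_v$ by $\prod_{u\in X,\,(u,v)\in E\setminus B}(1-p_{uv})$. This preserves the distribution of the active set. It also preserves $F^B(g)$ whenever $g=1$ on $X$. A subsolution remains one when it is raised to 1 on $X$. Hence Theorem 1(b) still holds, and so do the approximation ratio and the round bound of Theorem 3.

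**Other diffusion models.** In a *triggering model* [3], each node $v$ independently draws a set $T_v$ of in-neighbors, and $(u,v)$ is live when $u\in T_v$. The Linear Threshold (LT) model is the case $|T_v|\le1$. For a triggering model, put $p_{uv}=\Pr[u\in T_v]\le\delta$ and redefine

$$F^B_v(g)=1-(1-s_v)\,\mathbb E\prod_{u\in T_v,\ (u,v)\notin B}(1-g_u).$$

**Theorem 4.** *In every triggering model with $\sqrt\delta\le\alpha/2$, Algorithm 1 stops within $\lceil\alpha^{-1}\ln(2/\varepsilon)\rceil$ rounds and achieves the ratio $(1+\varepsilon)(1+4\sqrt\delta/\alpha)$, simultaneously for all $W$. For LT, each round is carried out by greedy selection with the scores $p_{uv}g_u$.*

*Proof.* See the Appendix. ∎

### 5.4 Hardness Beyond the Threshold

By Theorem 3, the ratio for IC tends to 1 as $\delta\to0$ whenever $\alpha\ge\delta^{2/3-\kappa}$. On the other side of the exponent $2/3$, no constant ratio is possible.

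**Theorem 5.** *For all constants $\kappa>0$ and $A\ge1$, it is NP-hard to approximate ILM within a factor $A$. This holds even when $s_v=\alpha\ge\delta^{2/3+\kappa}$ for all $v$, and $\delta\le n^{-\Omega(1)}$.*

The reduction uses cliques that are barely supercritical. The chance that such a clique activates a given outside node is nearly the same whether the node is weakly or strongly connected to it. Users therefore benefit from keeping their edges to the *same* cliques, and coordinating these choices is a covering problem.

*Proof.* For every $d\ge3$, minimum vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within any constant below $d-1$ [5]. Fix $d>576A+1$. Let $H$ be such a hypergraph, with $\nu$ vertices, $\mu\ge1$ hyperedges, and minimum cover size $\tau$.

Fix an integer $j\ge2$ with $2/(3j)<\kappa$. Let $t$ be the maximum of $\nu+\mu$ and a sufficiently large constant depending on $d$, $j$ and $\kappa$. Set

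$$N=t^{3j},\qquad \gamma=t^{1-j},\qquad \delta=\frac2N,\qquad \alpha=\frac1{\nu\gamma N}.$$

Then $\alpha\ge N^{-2/3-2/(3j)}\ge\delta^{2/3+\kappa}$. The network has three layers.

- Each vertex $i$ has a clique $K_i$ of $N$ nodes. Every ordered pair in $K_i$ is an edge with probability $(1+\gamma)/N$.
- Each hyperedge $e$ has a set $Y_e$ of $t^jN$ *decision nodes*. For each $i\in e$, every node of $K_i$ has an edge with probability $1/N$ to every node of $Y_e$. These are the candidate edges, and $b=(d-1)N$.
- There is a set $Z$ of *audience nodes*, whose size is $\nu$ times the number of all other nodes. Every decision node has an edge with probability $1/N$ to every audience node.

The size of the network is polynomial in $t$. All audience nodes have the same activation probability. Fixing $z\in Z$, we get

$$|Z|\,q_z(B)\le\sigma(B)\le|Z|\,\big(q_z(B)+1/\nu\big). \tag{5}$$

*A small cover gives small influence.* Let $U^*$ be a minimum cover. For each $e$, choose $i\in e\cap U^*$. Let every node of $Y_e$ keep its edges from $K_i$ and remove its other $b$ incoming edges.

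We bound the probability that a node has a live path to $z$ by applying Theorem 1(a) to the reversed graph, with $z$ as the only seed. Let $g$ equal $1$ at $z$, $1/N$ at decision nodes, $7\gamma$ on the cliques indexed by $U^*$, and $0$ elsewhere.

The supersolution inequality is immediate except on those cliques. There, the hazard-weighted sum is at most

$$(1+2\gamma)\,7\gamma+\mu t^jN\cdot\frac2N\cdot\frac1N\le7\gamma+15\gamma^2 .$$

The inequality holds because

$$1-e^{-7\gamma-15\gamma^2}\le7\gamma-\tfrac{49}{3}\gamma^2+15\gamma^2\le7\gamma .$$

A union bound over the possible seeds now gives

$$q_z(B)\le\alpha\,(1+\mu t^j+7\gamma N\tau)\le 8\tau/\nu .$$

By (5), $\mathrm{OPT}\le9\tau|Z|/\nu$.

*Small influence gives a small cover.* Let $B$ be feasible. Every decision node keeps at least $N$ incoming edges, and hence at least $N/d$ from one clique. So each $e$ has a vertex $i(e)\in e$ such that at least $|Y_e|/d$ nodes of $Y_e$ each keep at least $N/d$ edges from $K_{i(e)}$. The set $U$ of all the vertices $i(e)$ is a cover, and it can be computed from $B$.

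Call a clique node *marked* if it has a live two-edge path to $z$. For $i=i(e)\in U$, examine those $|Y_e|/d$ decision nodes one at a time. As long as fewer than $N/(2d)$ marked nodes of $K_i$ have been found, the next decision node supplies a new one with conditional probability at least

$$\frac1N\big(1-e^{-1/(2d)}\big)\ge\frac1{4dN}.$$

By the Chernoff bound, $K_i$ has at least $t^j/(8d^2)\ge2/\gamma$ marked nodes, except with probability $\exp(-t^j/(32d^2))$. With probability at least $1/2$, this holds for all $i\in U$. Condition on any such outcome of the edges outside the cliques.

For $i\in U$, run the reverse exploration inside $K_i$, starting from its marked nodes. While fewer than $\gamma N/4$ nodes have been discovered, each step finds a binomial number $\xi$ of new nodes, with mean at least $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$. For $\theta=\gamma/2$,

$$\mathbb E\,(1-\theta)^\xi\le e^{-\theta-\theta^2}\le1-\theta .$$

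So $(1-\theta)^{\#\text{pending}}$ is a supermartingale during this period. The exploration therefore dies before discovering $\gamma N/4$ nodes with probability at most $(1-\theta)^{2/\gamma}<1/2$.

It follows that $K_i$ contains a seed with a live path to $z$ with probability at least

$$\tfrac12\big(1-e^{-\alpha\gamma N/4}\big)\ge\frac1{16\nu}.$$

These events are conditionally independent across cliques. Hence

$$q_z(B)\ge\tfrac12\big(1-e^{-|U|/(16\nu)}\big)\ge\frac{|U|}{64\nu}.$$

By (5), an $A$-approximate solution yields a cover of size $|U|\le576A\tau$. Since $576A<d-1$, finding such a cover is NP-hard. ∎

## 6 Previous Work

**Controlling propagation.** Problems BIL, ILM and ILM-O come from [1]. Kimura et al. [6] proposed greedy edge blocking under IC. Khalil et al. [7] proved supermodularity under LT, which gives a guarantee for the decrease in spread. Under IC, the blocking objective lacks this structure, and the problem is NP-hard [8]. Recent sampling algorithms for node blocking [9, 10] maximize the decrease in spread.

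The closest guarantees for the remaining spread are those of Babay et al. [11]. They use a global budget and are allowed to exceed it. Their strongest bounds require a large minimum cut or a bound on the expected number of live paths. We know of no earlier $(1+\varepsilon)$-type guarantee for supercritical IC on arbitrary topologies.

**Control of branching processes.** The equation $g=\Phi(g)$ is the Bellman equation of a branching Markov decision process. Such processes go back to Pliska [12], and Etessami, Stewart and Yannakakis [13] gave polynomial-time algorithms for their extinction probabilities. Nesterov and Protasov [14] exploited independent row choices in spectral radius optimization. The simultaneous optimality of local choices, and value iteration, are ideas from this literature. What is new here is the transfer to the actual cascade on a finite graph with cycles, and the exponent at which the transfer fails.

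**Mean-field approximations.** Upper bounds like Theorem 1(a) appear in [15, 16], and we use the hazards of [16]. Abbe et al. [17] give computable upper and lower bounds on influence. Accuracy results are known for convergent dense graph sequences [18], and for heterogeneous population processes over bounded time intervals [19]. Theorem 1(b) instead bounds the relative error of the final activation probabilities, with no dependence on $n$, degrees or duration.

Reverse exploration is standard in influence maximization [20]. Background seeding is the ghost field of percolation theory [21]. The scale $N^{2/3}$, and its analysis by exploration martingales, are familiar from the critical random graph [22].

## 7 Conclusions

The per-user constraint of [1] was introduced to spread modifications fairly. It also changes the complexity of influence minimization. Under IC with $\alpha\gg\delta^{2/3}$, one efficiently computable edge set is nearly optimal for every user, although the budgeted problem remains essentially inapproximable. No larger exponent than $2/3$ permits a constant ratio unless P = NP.

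Our algorithm takes the probabilities as input, so they must be estimated from traces beforehand. We have not determined the best ratio when $\rho$ is a large constant, or whether the exponent $1/2$ in Theorem 4 is sharp for LT.

## Appendix

### Proof of Theorem 2

We reduce from Vertex Cover. Let $H$ be a graph on $\nu\ge200$ vertices, and let $k_0<\nu$ be the target size. Put

$$L=4\nu,\qquad \alpha=\nu^{-\lceil6/\kappa\rceil},\qquad N=L\alpha^{-c},\qquad \delta=L/N=\alpha^c .$$

For each vertex $i$, create sets $P_i$ and $Q_i$ of $N$ nodes each. Add all edges from $P_i$ to $Q_i$, with probability $L/N$. These form *bundle $i$*, and the bundles make up the candidate set. For each edge $\{i,i'\}$ of $H$, add all edges from $Q_i$ to $P_{i'}$ and from $Q_{i'}$ to $P_i$, with probability $1/N$. The budget is $k=k_0N^2$.

Suppose that $H$ has a cover of size at most $k_0$, and remove its bundles. Every remaining path has at most three edges and uses at most one bundle. The expected number of live paths ending at any node, including the trivial path, is at most

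$$1+\nu+\nu L+\nu^2L\le16\nu^3 .$$

Each path starts at a seed with probability $\alpha$, so $\mathrm{OPT}\le32\nu^4\alpha N$.

Suppose instead that $H$ has no such cover, and let $|B|\le k$. Since $(k_0+1)(1-1/\nu)\ge k_0$, at most $k_0$ bundles keep fewer than $N^2/\nu$ edges. So there is an edge $\{i,i'\}$ of $H$ whose two bundles both keep at least $N^2/\nu$ edges.

Let $k_u$ be the number of incoming edges kept by a node $u\in Q_i\cup Q_{i'}$. Define $h_u=k_u/(2N)$ on these nodes, $h=1/L$ on $P_i\cup P_{i'}$, and $h=0$ elsewhere. The hazard-weighted sum is at least $k_u/N$ at such a node $u$. It is at least $1/(2\nu)=2/L$ at each node of $P_i\cup P_{i'}$. Since $1-e^{-t}\ge t/2$ on $[0,1]$, the vector $h$ is a subsolution.

Here $\rho\le\sqrt\alpha\le1/4$, so Theorem 1(b) gives

$$\sigma(B)\ge\frac{2N}{3L}=\frac N{6\nu}.$$

The ratio between the two cases is at least $1/(192\nu^5\alpha)$. This exceeds $\alpha^{\kappa-1}$, because $\alpha^{-\kappa}\ge\nu^6$. ∎

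### Proof of Theorem 4

The redefined map $F^B$ is monotone and satisfies (1), by the inequality for $\pi_{T_v}$. The approximation argument and the round bound of Theorem 3 therefore apply once we prove the analogue of Theorem 1.

Omit removed edges from the triggering sets. In the reverse exploration, reveal $T_z$ when $z$ is processed. Then

$$m_z=(1-s_z)\,\mathbb E\prod_{u\in T_z\setminus D}(1-g_u).$$

The set $T_z$ meets $D$ with probability at most $\delta|D|$. Hence

$$1-F^B_z(g)\le m_z\le1-F^B_z(g)+\delta|D| .$$

The left inequality proves part (a) as before.

For part (b), let $h$ be a subsolution, let $\eta=\sqrt\delta/\alpha\le1/2$, and put $g=(1-\eta)h$. By (1), $F^B_z(g)\ge g_z+\eta\alpha$. So $M(g)$ is a supermartingale until $|D|$ first exceeds $\ell=\eta\alpha/\delta$. Stopping at that time gives

$$\Pr[\mathcal N,\ r\le\ell]\le1-(1-\eta)\pi_W(h).$$

Conditioning on $R$, as in the proof of Theorem 1, gives

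$$\Pr[\mathcal N,\ r>\ell]\le\frac{q_W(B)}{e^{\alpha\ell}-1}\le\frac{q_W(B)}{\alpha\ell}=\eta\,q_W(B).$$

Adding these bounds yields $(1-\eta)\pi_W(h)\le(1+\eta)q_W(B)$, and so $\pi_W(h)\le(1+4\eta)q_W(B)$.

For LT, the expectation in the definition of $F^B_v$ equals $1-\sum_{(u,v)\in E\setminus B}p_{uv}g_u$. Greedy selection therefore computes $\Phi$. ∎
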